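# Certifying Deployment Risk in Advance under Hidden Regime Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for regime-switching data depend on a spectral gap and on the future regime composition. Neither can be estimated reliably when switches are rare, so it has been unclear whether deployment risk can be certified before deployment. We show that it can. For $k$ hidden regimes with an arbitrary transition matrix and log-linear density ratios, we construct intervals from $n$ training points alone. With probability $1-\delta$ they cover the conditional risk over the next $H$ steps, for all predictors in a class of VC dimension $d$. For a fixed model size their expected width is $\sqrt{(d+H)/n}$ times a power of $\ln(n/\delta)$, which is optimal up to that factor. No stationarity, mixing, separation or identifiability is assumed. The main step is a structure theorem: on a hidden Markov sample, the family of all $k$-state filters has polylogarithmic approximate rank. We also prove that certification at high confidence needs a sample size exponential in $k$, although forecasting needs only a polynomial one.

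## 1 Introduction

A model is trained under one mixture of conditions and deployed under another. When the conditions follow a hidden Markov chain, as in the calm and crisis regimes of Hamilton (1989), the relevant quantity is the expected loss over the coming period given everything observed so far. A useful guarantee must bound this quantity from the training data.

Poudel (2026) studies the problem for two regimes. That paper bounds future risk by training risk, a complexity term, a term of order $(ng)^{-1/2}$ in the spectral gap $g$, and a penalty for the mismatch between past and future regime composition. The penalty explains realized gaps in equity data once the future composition is known, but its training-only estimate does not. The paper therefore offers a diagnostic, and leaves forecasting under rare regime changes open.

Estimating the model first does not solve the problem. A regime may have appeared only once, or may have just begun. Two regimes may be so similar that the parameters cannot be learned. Many models then fit the past equally well, and a valid certificate must allow for all of them. The question is whether all models that agree about the past must also agree about today.

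We prove that, on average over the sample, they nearly must. We define an observable effective sample size $n_{\mathrm{eff}}$ that measures how much precedent the present situation has. Deployment risk can be certified to within about $\sqrt{(d+H)/n_{\mathrm{eff}}}$ (Theorem 4.4). Moreover, $\mathbb E[1/n_{\mathrm{eff}}]$ is $1/n$ up to a polylogarithmic factor, uniformly over all transition matrices (Theorem 4.3). This rests on a low-rank property of the family of hidden Markov filters (Theorem 4.2), which is the main technical contribution.

Three lower bounds complete the picture. The rate in $n$, $d$ and $H$ is optimal up to logarithms (Theorem 4.6). The exponential dependence on the number of regimes is unavoidable (Theorem 4.7). Some restriction on the density ratios between regimes is necessary (Proposition 4.8).

## 2 Related Study

### 2.1 Generalization under dependence and distribution shift

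The blocking method of Yu (1994) divides the sample size by a mixing time. Domain adaptation bounds add a divergence between source and target (Ben-David et al., 2010). Poudel (2026) combines the two. Kuznetsov and Mohri (2015) bound conditional risk without mixing, at the price of a discrepancy term that need not vanish. Our bound has neither a mixing time nor a residual discrepancy.

### 2.2 Prediction and inference in hidden Markov models

Sharan et al. (2018) showed that prediction is possible without mixing, and Park and Tu (2026) extend their short-memory bound to continuous states. The closest result to ours is due to Han, Jiang and Wu (2024). For stationary models with $k$ states and $m$ symbols, they predict the next symbol with expected Kullback–Leibler loss $O(k(k+m)\ln n/n)$.

By the inequalities of Pinsker and Markov, their result gives a confidence interval of width $O(\sqrt{k(k+m)\ln n/(n\delta)})$. This is vacuous at $\delta\approx1/n$, the level required by a union bound over $n$ deployment dates. Theorem 4.7 shows that no guarantee polynomial in $k$ can reach that level.

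Other uncertainty statements go through parameter estimation. They are asymptotic (Douc et al., 2004), or they need rank and positivity conditions (De Castro et al., 2017; Li and Stoltz, 2026). Parameter estimation itself breaks down near the i.i.d. case (Abraham et al., 2021). We know of no earlier interval with nearly parametric width and polylogarithmic dependence on $1/\delta$ uniformly over $k$-state models.

### 2.3 Confidence sets and products of positive matrices

Our passage from least squares to confidence widths follows Russo and Van Roy (2013). The quantity $1/n_{\mathrm{eff}}$ is a sensitivity score like those of Wang et al. (2020), and we use the elliptical potential argument (Abbasi-Yadkori et al., 2011). The new part is the bound on this score for hidden Markov filters.

Filters are known to be analytic in their parameters under mixing conditions (Tadić and Doucet, 2018), with constants that depend on those conditions. To avoid them we use induction on numerical rank. The induction is inspired by factorization forests (Simon, 1990) and by width reduction for branching programs (Brody and Verbin, 2010). The "lanes" in our proof are a quantitative form of the decomposition of nonhomogeneous Markov chains (Blackwell, 1945; Sonin, 2008).

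## 3 Problem Setup and Notation

Fix integers $k\ge2$, $m\ge1$, $n\ge4$, and numbers $B\ge1$ and $\delta\in(0,1/2]$. Put
$$\tau=\frac{\delta}{20kn^2},\qquad L=2mB+2\ln\frac1\tau,\qquad D=k(1+k+m).$$
The letter $C$ denotes absolute constants.

**Definition 3.1 (Regime process).** The regimes $Z_1,Z_2,\ldots$ form a Markov chain on $k$ states, with arbitrary initial law and transition matrix. Given the regimes, the observations $W_t=(x_t,y_t)$ are independent with laws $P_{Z_t}$. The learner sees only $W_{1:n}$.

**Definition 3.2 (Deployment risk).** Let $\mathcal F$ be a class of binary predictors with VC dimension $d\ge1$, taken countable to avoid measurability questions. Write $\ell_f(x,y)=\mathbf 1[f(x)\ne y]$. For $1\le H\le n$,
$$R_H(f)=\mathbb E\Big[\frac1H\sum_{h=1}^H\ell_f(W_{n+h})\ \Big|\ W_{1:n}\Big].$$
This remains the true expected future loss when $f$ is chosen using the training data.

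**Assumption 3.3 (Log-linear density ratios).** A feature map $\phi$ with values in $[-1,1]^m$ is known. There are an unknown measure $\mu$ and unknown $\eta_1,\ldots,\eta_k\in[-B,B]^m$ such that each $\widetilde P_j=e^{\eta_j\cdot\phi}\mu$ is a probability measure and $d_{\mathrm{TV}}(P_j,\widetilde P_j)\le\tau$.

The assumption says that a logistic domain classifier is well specified. The measure $\mu$ is unrestricted, and the regimes may be arbitrarily similar.

**Remark 3.4 (Examples).**

1. *Group shift.* Suppose $P_j=\sum_aE_{ja}Q_a$, where $Q_1,\ldots,Q_m$ are arbitrary laws on disjoint observable groups. Take $\phi$ to be the group indicator, $\mu=\sum_aQ_a$ and $e^{\eta_{ja}}=(1-\tau)E_{ja}+\tau/m$. Then $B=\ln(m/\tau)$. This covers label shift, all finite-alphabet hidden Markov models, and arbitrary $P_j$ when regime labels are recorded.
2. *Gaussian regimes.* Suppose an observed signal is Gaussian in each regime, with mean and nonsingular covariance in a fixed compact set. Suppose also that the law of $W$ given the signal does not depend on the regime. Clipped and rescaled monomials of degree at most two give $B=O(\ln(1/\tau))$.
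3. *A fixed predictor.* If one records only its losses and some finite-valued indicators, the first example applies to that record for arbitrary $P_j$.

**Definition 3.5 (Filters and forecasts).** Let $\Theta$ consist of all $\theta=(\nu,M,\eta)$ such that $\nu$ and the rows of $M$ are probability vectors with entries at least $\tau$, and $\eta\in[-B,B]^{k\times m}$. With $\phi_t=\phi(W_t)$, set
$$A_\theta(s,t)=\prod_{q=s+1}^{t}\big[\operatorname{diag}(e^{\eta_1\cdot\phi_q},\ldots,e^{\eta_k\cdot\phi_q})\,M\big],\qquad \nu_t^\theta=\frac{\nu A_\theta(0,t)}{\nu A_\theta(0,t)\mathbf 1}.$$
The class of forecast sequences is
$$\mathcal G=\{(\nu_t^\theta\cdot v)_{t=1}^n:\ \theta\in\Theta,\ v\in[0,1]^k\}.$$
The floor $\tau$ restricts the filters we use. It does not restrict the true chain.

**Definition 3.6 (Effective sample size).**
$$\frac1{n_{\mathrm{eff}}}=\sup_{g,g'\in\mathcal G}\frac{(g_n-g_n')^2}{1+\sum_{t=1}^n(g_t-g_t')^2}.$$
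This number depends only on the training features and satisfies $1\le n_{\mathrm{eff}}\le n+1$. It is large when any two forecasters that disagree today have also disagreed often before.

**Definition 3.7 (Certificate).** A $\delta$-certificate for a family of models assigns an interval to each $f\in\mathcal F$ using $W_{1:n}$. Under every model in the family, with probability at least $1-\delta$, all these intervals contain the corresponding $R_H(f)$. Its width is the supremum of their lengths.

## 4 Theory

We first express deployment risk through a filter. We then control the family of filters and assemble the bound. The longer proofs are in Appendix A.

### 4.1 The future-composition decomposition

Call a model *exact* if $P_j=\widetilde P_j$ for all $j$ and its parameter $\theta^*=(\nu,M,\eta)$ lies in $\Theta$. Let $R(f)\in[0,1]^k$ be the vector of regime risks.

**Lemma 4.1 (Risk is a filter forecast).** In an exact model, for every $t$,
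$$\mathbb E\Big[\frac1H\sum_{h=1}^H\ell_f(W_{t+h})\ \Big|\ W_{1:t}\Big]=\nu_t^{\theta^*}\cdot v^*,\qquad v^*=\frac1H\sum_{h=0}^{H-1}M^hR(f)\in[0,1]^k.$$

Indeed, Bayes' rule shows that $\nu_t^{\theta^*}M^{h-1}$ is the law of $Z_{t+h}$ given $W_{1:t}$. The unknown measure $\mu$ cancels.

The lemma suggests a backtest. For $t\le n-H$ let $\bar\ell_t=H^{-1}\sum_{h=1}^H\ell_f(W_{t+h})$, and define
$$\widehat g\in\arg\min_{g\in\mathcal G}\sum_{t=1}^{n-H}(\bar\ell_t-g_t)^2,\qquad \widehat R_H(f)=\widehat g_n.$$
A minimizer exists by compactness, and any choice will do.

### 4.2 The filter family has low rank

**Theorem 4.2 (Low rank).** Under Definition 3.1 alone, with probability at least $1-1/n$ there is a subspace $V\subseteq\mathbb R^n$ with
$$\dim V\le L^{D^C}$$
such that every $g\in\mathcal G$ is within $1/(2n)$ of $V$ in the maximum norm.

The theorem covers filters whose memory exceeds the sample length, and filters that fit the data badly. Its proof divides a fine net of $\Theta$ into polylogarithmically many cells. On each cell the filter is, at all times, close to a polynomial of polylogarithmic degree in $(\ln\nu,\ln M,\eta)$.

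There are two ideas. First, a long product of positive matrices loses numerical rank in at most $k-1$ stages, and the parameters fall into few classes according to the speed of each stage. Second, while the rank stays equal to $r$, the posterior paths travel in $r$ lanes and rarely change lane. The log-likelihood of a lane is a sum of local terms, and summation does not raise polynomial degree. Differences between lanes stay polylogarithmic, because otherwise the rank would drop. Their exponentials therefore have low degree as well.

### 4.3 Effective sample size without a spectral gap

**Theorem 4.3 (Effective sample size).** Under Definition 3.1 alone,
$$\mathbb E\Big[\frac1{n_{\mathrm{eff}}}\Big]\le\frac{L^{D^C}}{n}.$$

On particular dates $n_{\mathrm{eff}}$ can be small, for instance just after a new regime first appears. The theorem shows that such dates are unlikely, whatever the switching rates are.

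### 4.4 Main generalization bound

**Theorem 4.4 (Ex ante certificate).** Under Assumption 3.3, with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and $1\le H\le n$,
$$|R_H(f)-\widehat R_H(f)|\le \operatorname{rad}_H:=C\sqrt{\frac{L\,(kd+DH)}{n_{\mathrm{eff}}}}.$$
Both $\widehat R_H(f)$ and $\operatorname{rad}_H$ are functions of the training data, and
$$\mathbb E[\operatorname{rad}_H]\le L^{D^C}\sqrt{\frac{d+H}{n}}.$$

In all examples of Remark 3.4, $L=O(\ln(n/\delta))$ for fixed $k$ and $m$. Predictor complexity and horizon enter additively. Using confidence parameter $\delta/n^2$ at date $n$ makes the intervals valid at all dates together, provided Assumption 3.3 holds at the corresponding tolerances, as it does in these examples.

**Corollary 4.5 (Choosing what to deploy).** Let $\widehat f$ minimize $\widehat R_H$ over $\mathcal F$ to within $1/n$. On the event of Theorem 4.4,
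$$R_H(\widehat f)\le\inf_{f\in\mathcal F}R_H(f)+2\operatorname{rad}_H+1/n.$$

This follows by applying the bound to $\widehat f$ and to each competitor. The benchmark is an oracle that sees the same data and knows the transition matrix and every regime distribution.

### 4.5 Lower bounds and what cannot be removed

**Theorem 4.6 (Optimal rate).** Let $d,H\le n$ and $\delta\le1/200$. Every $\delta$-certificate for stationary two-regime label-shift models has expected width at least $C^{-1}\sqrt{(d+H)/n}$ under some such model.

**Theorem 4.7 (Certification is exponentially harder than forecasting).** Let $4\le n\le2^{k-5}$, $\delta\le1/(32n)$ and $H=1$. Consider stationary $k$-regime models with $x_t,y_t\in\{0,1\}$, and the predictor $f\equiv0$. Under the model where the $x_t$ are independent fair bits and $y_t\equiv0$, the true risk is $0$. Yet under this model the interval of any $\delta$-certificate contains $1$ with probability at least $1/2$.

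For this family, Han, Jiang and Wu (2024) obtain small expected forecast error from a number of observations polynomial in $k$. By Theorems 4.4 and 4.7, the sample size needed for a certificate of small expected width at $\delta=1/(32n)$ is $\exp(k^{\Theta(1)})$. The construction resembles those that separate mistake-bound learning from self-aware learning (Li et al., 2008).

**Proposition 4.8 (A restriction on density ratios is needed).** Allow two arbitrary regime laws on $[0,1]\times\{0,1\}$, and let $H=1$ and $f\equiv0$. For every $n$ and every $\delta$-certificate, there is a model with switching probability $1/4$ under which the width is at least $1/6$ with probability at least $1-8\delta$.

## 5 Discussion

Scarce transitions make the stationary composition of the chain hard to learn. They do not prevent certification over a horizon much shorter than the sample. A transition too rare to have been seen in $n$ steps is unlikely in the next $H$. The horizon thus takes the place of the mixing time.

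There is no conflict with the mismatch penalty of Poudel (2026), which measures the gap between future risk and unweighted training risk. Our interval is centered at a forecast of future risk and does not pay for that gap.

The result has limits. An upper bound on the number of regimes must be known, and Assumption 3.3 must hold. The power of the logarithm is large and we have not tried to minimize it. The estimator and $n_{\mathrm{eff}}$ require global optimization over filters, for which we give no efficient algorithm. We report no experiments.

## 6 Conclusion

For a fixed number of hidden regimes with log-linear density ratios, conditional deployment risk can be certified in advance at the rate $\sqrt{(d+H)/n}$, up to logarithms, for every transition matrix. The reason is that the family of all filters is nearly low-dimensional on the observed path. The price of high confidence is an unavoidable exponential dependence on the number of regimes.

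## Appendix A. Proofs

We use four standard facts.

- **(F1)** Let $X_t$ be martingale differences, each lying conditionally in an interval of length one, and let $a_t$ be predictable. By Hoeffding's lemma, $\mathbb P(\sum a_tX_t>\frac18\sum a_t^2+x)\le e^{-x}$.
- **(F2)** A class of VC dimension $d$ has an $L^1$ cover of radius $\epsilon\le1/2$ and log-size $O(d\ln(1/\epsilon))$ under any law (Haussler, 1995). For $n$ i.i.d. points, with probability $1-\delta'$, every disagreement set $\{f\ne f'\}$ of mass at most $1/n$ contains $O(d\ln n+\ln(1/\delta'))$ of the points (Boucheron et al., 2005, Theorem 5.1).
- **(F3)** Any $s\ge D$ real polynomials of degree at most $q$ in $D$ variables have at most $(8eqs/D)^D$ sign patterns, zeros included. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
- **(F4)** For $d\le n$ and any learner, there is an i.i.d. model under which its excess risk exceeds $\sqrt{d/n}/100$ with probability at least $1/100$ (Anthony and Bartlett, 1999, Theorem 5.2).

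### A.1 Polynomial approximation on cells

Identify $\theta$ with $(\ln\nu,\ln M,\eta)\in\mathbb R^D$. Each coordinate ranges over an interval of length at most $L$. Fix a net $U\subset\Theta$ of mesh $1/(100mn^2)$ in the maximum norm, with $\ln|U|=O(DL)$. Moving to the net changes the log-weight of each hidden path by at most $0.03/n$. It therefore changes each forecast by at most $1/(4n)$, whatever the features are.

Let $p=D^{c_*}L$, where $c_*$ is an absolute constant chosen last. Implied constants below are absolute and do not depend on $c_*$. Call a quantity

- *moderate* if its absolute value is at most $p^{D^{O(1)}}$;
- *negligible* if its absolute value is at most $p^{D^{O(1)}}e^{D^{O(1)}L}e^{-p}$.

For large $c_*$, each negligible quantity in the proof is below $e^{-p/2}$. Note that $n\le e^L$ and $4k^2\le e^L$.

A function on a cell $Q\subseteq U$ is *tame* if it differs negligibly on $Q$ from a polynomial of moderate degree. To *refine* $Q$ is to split it into a moderate number of cells. Tameness survives refinement.

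**Lemma A.1.** Let $\rho>0$ with $1/\rho$ moderate.

- **(T1)** A signed sum of tame functions is tame if the number of terms is at most $n$ times a moderate number.
- **(T2)** Let $h_i$ be finitely many tame functions with $|h_i|\le\rho$. Let $F$ be holomorphic on $\{\max_i|z_i|<3\rho\}$, real at real points, and bounded by $2$. Then $F(h)$ is tame.
- **(T3)** For the same $h_i$, let $(i_1,\ldots,i_N)$ be a random list with a fixed, finitely supported law and $\mathbb Ee^{3\rho N}\le3/2$. Then $\ln\mathbb E\exp(\sum_qh_{i_q})$ is tame.
- **(T4)** Given any finite family of tame functions with a common moderate bound, one can refine so that each oscillates by at most $\rho$ on every cell.

*Proof.* (T1) is immediate.

For (T2), apply Cauchy's estimates on complex lines. On $\{\max|z_i|\le2\rho\}$, the degree-$j$ homogeneous part of $F$ is at most $2(2/3)^j$, and $F$ is $(2/\rho)$-Lipschitz in the maximum norm. Truncate at degree $\lceil3p\rceil$ and substitute the polynomial approximations of the $h_i$.

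For (T3), note that $|\mathbb E\exp(\sum z_{i_q})-1|\le1/2$ on the polydisc, and apply (T2) to the logarithm.

For (T4), the approximating polynomials have some moderate degree $q$, so they span a space of dimension $N\le(q+1)^D$. Choose among them a basis with the largest absolute determinant (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule every member has coefficients in $[-1,1]$ in this basis. Classify points by the values of the basis polynomials, rounded down to multiples of $\rho/(2N)$. These values are determined by the signs of moderately many polynomials of degree at most $q$. So (F3) gives moderately many cells, and on each the approximants oscillate by at most $\rho/2$. ∎

For a nonempty time interval $I=(s,t]$, write $A_u(I)=A_u(s,t)$ and
$$\lambda^I_{ij}(u)=\ln\frac{A_u(I)_{ij}}{A_u(I)_{11}}.$$
Changing the row index changes an entry by a factor of at most $e^{2mB}/\tau$, and changing the column index by at most $1/\tau$. Hence
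$$\text{all entries of }A_u(I)\text{ are within a factor }e^L\text{ of each other.}\tag{1}$$
Call $I$ tame if all $\lambda^I_{ij}$ are tame. A single time step is tame, since these functions are then linear.

- **(T5)** Given a family of tame intervals and a moderate $N$, one can refine so that every concatenation of at most $N$ of them is tame.

To see this, use (1) and (T4) to make their log-ratios oscillate by at most $1/(10N)$. Fix $u$ in a resulting cell and divide each factor of the product by its $(1,1)$ entry. An entry of the product at $u'$, divided by its value at $u$, is an average over paths of $\exp\sum_q[\lambda^{I_q}_{i_{q-1}i_q}(u')-\lambda^{I_q}_{i_{q-1}i_q}(u)]$. Apply (T3).

### A.2 A common clock for the loss of rank

Let $\|A\|$ be the largest absolute entry of $A$. Let $\Delta_r(A)$ be the largest absolute $r\times r$ minor of $A/\|A\|$, with $\Delta_{k+1}=0$. A nonempty interval $I$ is *$r$-collapsed* for $u$ if $\Delta_r(A_u(I))\le e^{-p}$. Let $N_r^u(I)$ be the largest number of disjoint $r$-collapsed subintervals of $I$. Call $I$ *$r$-free* for $u$ if $N_r^u(I)=0$.

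We record two properties.

- **(P1)** Multiplying on each side by a positive diagonal matrix whose entries are within a factor $e^L$ changes $\Delta_r$ by a factor of at most $e^{2kL}$.
- **(P2)** If $I$ is not $r$-free for $u$, then $\Delta_r(A_u(I))$ is negligible.

The first is immediate. For the second, write $A_u(I)=A_-A_0A_+$ with $A_0$ collapsed. By (1), $\|A_u(I)\|\ge e^{-L}\|A_-\|\|A_0\|\|A_+\|$. Cauchy–Binet then gives $\Delta_r(A_u(I))\le4^k(k!)^2e^{kL-p}$.

**Lemma A.2 (Common clock).** There are a moderate integer $\Lambda$ and a partition of $U$ into moderately many classes with the following property. With probability at least $1-1/n$, for all $u,u'$ in a common class, all $r\le k+1$ and all intervals $I\subseteq(0,n]$,
$$N_r^{u'}(I)\le\Lambda\,(N_r^u(I)+1).\tag{2}$$

*Proof.* The case $r=k+1$ is trivial. Fix $u$ and $r\le k$.

**Step 1 (define the clock).** For a time $s$, let $s^+\le\infty$ be the first $t$ such that $(s,t]$ is not $r$-free. Call $(s,s^+]$ a *piece*. The map $s\mapsto s^+$ is nondecreasing, and cutting $I$ into successive pieces gives exactly $N_r^u(I)$ complete ones.

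Start the true chain at $Z_1=z$, and let $X_z\ge1$ count its visits to $z$ in the first piece. Let $n_z$ be the largest power of two, at most $2^{\lceil\log_2n\rceil}$, with $\mathbb P(X_z\ge n_z)\ge1/2$. Define
$$\operatorname{cl}(I)=\sum_{t\in I}1/n_{Z_t}.$$

**Step 2 (many pieces take a long time).** Given the past and its first regime, a piece is finite with clock below one with probability at most $1/2$. So, except with probability $n2^{-q}$, any $q$ successive complete pieces in $(0,n]$ have total clock at least one. This gives
$$N_r^u(I)\le q(\operatorname{cl}(I)+1).$$

**Step 3 (one piece takes a short time).** If $n_z<n$, then $\mathbb P(X_z\ge2n_z)<1/2$. Consider a piece with at least $2qn_z$ visits to $z$, and split these visits into successive groups of $2n_z$. By monotonicity, a fresh piece begun at the first visit of a group contains the whole group. This event is decided by the time of the group's last visit. By the strong Markov property, it occurs for $q$ groups with probability at most $2^{-q}$.

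States with $n_z\ge n$ contribute at most one to the clock of $(0,n]$. So, except with probability $kn2^{-q}$,
$$\operatorname{cl}(I)\le2kq\,(N_r^u(I)+1).$$

**Step 4 (group the parameters).** Take $q=O(DL)$ large enough for a union bound over $u$ and $r$. Group parameters that have the same numbers $n_z$ for every $r$. There are at most $(\log_2n+2)^{k^2}$ classes, and (2) holds with $\Lambda=3kq^2$. ∎

### A.3 Induction on rank

**Proposition A.3.** On the event (2), $U$ has a partition into moderately many cells on each of which every subinterval of $(0,n]$ is tame.

*Proof.* We prove the following statement for $r=k+1,k,\ldots,1$.

> $(\mathrm I_r)$ The clock classes can be refined so that, on each cell, every nonempty interval that is $r$-free for some member of the cell is tame.

The statement $(\mathrm I_{k+1})$ is vacuous, and $(\mathrm I_1)$ is the proposition.

Each inductive step nests the rules (T1)–(T5) to a bounded depth. It multiplies degrees by $p^{O(1)}$ and errors by $p^{D^{O(1)}}e^{D^{O(1)}L}$, with constants independent of $r$. Since there are only $k\le D$ steps, degrees and cell counts stay moderate and errors stay negligible.

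Let $Q$ be a cell given by $(\mathrm I_{r+1})$. Put
$$T=\lceil8k^4p\rceil,\qquad \epsilon=T^{-4},\qquad \gamma=(10k)^{-20},\qquad \sigma=k\sqrt\gamma.$$

**Step 1 (blocks of numerical rank at most $r$).** Fix one member of $Q$. Cut $(0,n]$ successively into shortest intervals that are not $(r+1)$-free for it. Each is an $(r+1)$-free interval, possibly empty, followed by one time step. Group them $2\Lambda$ at a time into *blocks*, leaving a remainder at the end.

By (2) and (P2), every block has negligible $\Delta_{r+1}$ for every member of $Q$. By (T5) and (T4), we may refine so that all subintervals of blocks and of the remainder are tame, and the log-ratios of each block oscillate by at most $\epsilon$. Continue to call the cell $Q$.

From now on, time indices refer to block boundaries. A *run* $[a,b]$ is a sequence of consecutive blocks.

**Step 2 (rigid runs).** For $u\in Q$, let $h_t$ be the product of the matrices from boundary $t$ to the end of the sample, applied to $\mathbf 1$. Define
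$$\kappa^u_{s,t}=\operatorname{diag}(h_s)^{-1}A_u(s,t)\operatorname{diag}(h_t).$$
These are the transition matrices of a nonhomogeneous Markov chain. By (1), their entries are at least $e^{-3L}$ for $s<t$.

For a stochastic matrix $\kappa$ let
$$\omega(\kappa)=\max_{|S|=r}\sum_{|S'|=r}|\det\kappa[S,S']|.$$
The sum is at most the probability that independent draws from the rows in $S$ are distinct, so $\omega\le1$. By Cauchy–Binet, $\omega$ is submultiplicative. Call $[a,b]$ *$u$-rigid* if $\omega(\kappa^u_{a,b})\ge1-\gamma$. A $u$-rigid run has $\Delta_r(\kappa^u_{a,b})\ge2^{-k-1}$, so it is $r$-free for $u$ by (P1) and (P2).

We claim the following.

> (R) A run that is $r$-free for some member of $Q$ is, for every $u\in Q$, a concatenation of moderately many $u$-rigid runs and single blocks.

By (2), the run has $N_r^u\le\Lambda$. Greedy cutting splits it into at most $\Lambda+1$ runs that are $r$-free for $u$, separated by single blocks. By (P1), each has $\omega\ge e^{-p-2kL}k^{-k}$. Each therefore contains at most $(p+3kL)/\gamma$ disjoint non-rigid runs. A second greedy cutting proves (R).

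**Step 3 (lanes).** Fix $u\in Q$ and a $u$-rigid run $[a,b]$. Write $\kappa=\kappa^u$, and let $\zeta_t$ be the corresponding chain. Let $i_1,\ldots,i_r$ attain the maximum in $\omega(\kappa_{a,b})$, and put $\alpha_t^c=\kappa_{a,t}(i_c,\cdot)$.

Independent draws from $\alpha_b^1,\ldots,\alpha_b^r$ are distinct with probability at least $1-\gamma$. Thus $\alpha_b^c(j)\alpha_b^{c'}(j)\le\gamma$ for $c\ne c'$. Assign each terminal state $j$ to a label $c$ maximizing $\alpha_b^c(j)$. Let $\beta_t^c(i)$ be the probability of ending with label $c$ from state $i$ at time $t$.

Regard $\alpha_t$ as an $r\times k$ matrix and $\beta_t$ as a $k\times r$ matrix. The stochastic matrix $\Gamma=\alpha_t\beta_t$ does not depend on $t$, and $\Gamma_{cc}\ge1-\sigma$. So $\det\Gamma\ge1/2$, and the absolute row sums of $\Gamma^{-1}-\mathrm{Id}$ are at most $4\sigma$.

Define *lane* $c$ at time $t$ as the set $G_t^c$ of states $i$ for which $c$ maximizes $\beta_t^c(i)$, with ties broken arbitrarily. Define its *anchor* $z_t^c$ as a most likely state under $\alpha_t^c$. Then
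$$\alpha_t^c(z_t^c)\ge1/k,\qquad \beta_t^c(z_t^c)\ge1-k\sigma,$$
and in particular $z_t^c\in G_t^c$.

With $\mathbf e_i$ the coordinate vectors,
$$\begin{pmatrix}\alpha_{t-1}\\ \mathbf e_i^\top\end{pmatrix}\kappa_{t-1,t}\begin{pmatrix}\beta_t&\mathbf e_j\end{pmatrix}=\begin{pmatrix}\Gamma&\alpha_t\mathbf e_j\\ \mathbf e_i^\top\beta_{t-1}&\kappa_{t-1,t}(i,j)\end{pmatrix}.$$
This determinant is negligible, by Step 1, (P1) and Cauchy–Binet. Taking a Schur complement shows that $\kappa_{t-1,t}=\beta_{t-1}\Gamma^{-1}\alpha_t$ up to negligible error. For $i\in G_{t-1}^c$, the $(i,z_t^c)$ entry of $\beta_{t-1}\alpha_t$ is at least $k^{-2}$. Hence
$$\kappa_{t-1,t}(i,z_t^c)\ge\frac1{2k^2}\qquad(i\in G_{t-1}^c).\tag{3}$$

The process $1-\beta_t^c(\zeta_t)$ is a nonnegative martingale, and it is at least $1/2$ outside lane $c$. So the chain started at an anchor leaves its lane by time $b$ with probability at most $2k\sigma$. Together with (3), this shows that from any state there is no further lane change with probability at least $1/(4k^2)$. The number $N$ of lane changes therefore satisfies
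$$\mathbb P(N\ge q\mid\zeta_a=i,\zeta_b=j)\le e^{3L}e^{-q/(4k^2)}.\tag{4}$$

Let $w_t^c\le2k\sigma$ be the probability that the chain started at $z_t^c$ leaves lane $c$ by time $\min(b,t+T+1)$. The chain started at $i_c$ at time $a$ is at $z_t^c$ at time $t$, without having left, with probability at least $1/(2k)$. Its first exit lies in at most $T+1$ of the windows $(t,t+T+1]$. Consequently
$$\sum_tw_t^c\le2k(T+1).\tag{5}$$

**Step 4 (the log-weight of a lane is a sum of local terms).** Keep $u$ and its lanes fixed, and let $u'$ vary in $Q$. Let $\xi_t(i,j)=\lambda_{ij}(u')-\lambda_{ij}(u)$ for the block ending at $t$. This is tame and at most $\epsilon$ in absolute value. Put
$$K_t(i,j)=\kappa_{t-1,t}(i,j)\,e^{\xi_t(i,j)},\qquad K_{s,t}=K_{s+1}\cdots K_t.$$
Then $K_{s,t}$ is a scalar multiple of $\operatorname{diag}(h_s)^{-1}A_{u'}(s,t)\operatorname{diag}(h_t)$.

Let $K^c_{s,t}$ be the product of the submatrices $K_q[G_{q-1}^c,G_q^c]$, and let $\kappa^c_{s,t}$ be its value at $u'=u$. For $s<t$, all entries of $\kappa^c_{s,t}$ are at least $e^{-4L}$. Indeed, the chain stays in its lane until $t-1$ with probability at least $1/(4k^2)$, and any last step has probability at least $e^{-3L}$.

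Call $\ln K^c_{s,t}(i,j)$ a *local term* if $0<t-s\le T+1$. Local terms are tame by (T3). They are bounded by $5L$, and differ from their values at $u$ by at most $(T+1)\epsilon$.

By (3), for two distinct rows of a one-step lane matrix, the absolute $2\times2$ minors sum to at most
$$e^{2\epsilon}\Big(1-\frac1{4k^4}\Big)\le e^{-1/(8k^4)}.$$
So all $2\times2$ minors of $K^c_{t-T,t}$ are at most $e^{-p}$. Its entries are at least $e^{-5L}$, so its rows are proportional up to negligible relative error. Write $t^-=\max(a,t-T)$. For $a\le s\le t-T$ and $t<b$ it follows that
$$\frac{K^c_{s,t+1}(i,j)}{K^c_{s,t}(i,z_t^c)}=(1\pm\text{negligible})\,\frac{K^c_{t^-,t+1}(z^c_{t^-},j)}{K^c_{t^-,t}(z^c_{t^-},z_t^c)}.\tag{6}$$

For $a\le t<b$, let $\psi_t^c$ be the logarithm of the right-hand fraction at $j=z_{t+1}^c$, with $K^c_{a,a}=\mathrm{Id}$. Put $\Psi^c_{s,t}=\sum_{q=s}^{t-1}\psi_q^c$, which is tame by (T1). Telescoping (6) gives, for $a\le s<t\le b$,
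$$\ln K^c_{s,t}(i,j)=\Psi^c_{s,t}+\varrho^c_{s,t}(i,j).\tag{7}$$
Up to negligible error, $\varrho$ is a signed sum of $O(T)$ local terms, coming from the first $T$ steps and the last step. Thus $\varrho$ is tame, is $O(TL)$, and differs from its value at $u$ by $O(T^2\epsilon)$.

**Step 5 (the lanes have comparable weights).** We show that
$$|\Psi^c_{s,t}-\Psi^1_{s,t}|\ \text{ is moderate throughout }Q.\tag{8}$$
Fix $u'$. The run $[s,t]$ is $r$-free for $u$, the function $\Psi$ is additive, and $|\psi_q^c|\le10L$. By (R), it is enough to treat a $u'$-rigid $[s,t]$ with $t-s\ge2$.

Since $K^c_{s,t}\le K_{s,t}$ entrywise, (7) gives
$$\Psi^c_{s,t}\le\ln\|K_{s,t}\|+\text{moderate}\qquad\text{for each }c.\tag{9}$$
We obtain the reverse inequality for the sum over $c$ from a determinant.

Let $z_q=(z_q^1,\ldots,z_q^r)$ and $0<q'-q\le T+1$. The matrix $K_{q,q'}[z_q,z_{q'}]$ is the sum of two parts. One is diagonal, with entries $K^c_{q,q'}(z_q^c,z_{q'}^c)\ge1/(8k^2)$. The other is nonnegative, and its row $c$ sums to at most $2w_q^c\le4k\sigma$. Hence
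$$\ln\det K_{q,q'}[z_q,z_{q'}]=\sum_c\ln K^c_{q,q'}(z_q^c,z_{q'}^c)+O\Big(k^3\sum_cw_q^c\Big).\tag{10}$$
In particular these determinants have moderate reciprocals.

Define the rank-$r$ matrices
$$\widehat K_q=K_q[\cdot,z_q]\,K_q[z_{q-1},z_q]^{-1}\,K_q[z_{q-1},\cdot].$$
Each nonzero entry of $K_q-\widehat K_q$ is, up to sign, an $(r+1)$-minor of $K_q$ divided by $\det K_q[z_{q-1},z_q]$. It is therefore negligible. The entries of $K_q$ are at least $e^{-4L}$. So every product $\widehat K_{q,q'}$ agrees entrywise with $K_{q,q'}$ up to negligible relative error. Thus $K$ may be replaced by $\widehat K$ on the left of (10) at negligible cost. Also, $u'$-rigidity and two uses of (P1) give
$$\Delta_r(\widehat K_{s,t})\ge2^{-k-2}e^{-4kL}.\tag{11}$$

For $s<q<t$, the rows of $\widehat K_{q^-,q}[z_{q^-},\cdot]$ form a basis of the row space of $\widehat K_q$. That space contains the rows of $\widehat K_{s,q}$. So for all $r$-tuples $S,S'$,
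$$\det\widehat K_{s,q+1}[S,S']=\det\widehat K_{s,q}[S,z_q]\;\frac{\det\widehat K_{q^-,q+1}[z_{q^-},S']}{\det\widehat K_{q^-,q}[z_{q^-},z_q]}.$$
Apply this repeatedly to the largest minor of $\widehat K_{s,t}$. The initial one-step determinant and the fraction for $q=t-1$ are moderate. By (10), every other fraction has logarithm $\sum_c\psi_q^c$ plus an error. By (5), these errors have a moderate sum. With (11) we obtain
$$r\ln\|K_{s,t}\|\le\sum_c\Psi^c_{s,t}+\text{moderate}.$$
Together with (9), this puts every $\Psi^c_{s,t}$ within a moderate distance of $\ln\|K_{s,t}\|$. That proves (8).

**Step 6 (sum over lane changes).** Consider the functions in (8) for all $u\in Q$, all $u$-rigid runs, and all $s,t,c$. They form a finite family of tame functions with a moderate bound. By (T4), refine $Q$ so that each oscillates by at most $\epsilon$.

Take a new cell $Q'$, a point $u\in Q'$, and a $u$-rigid run $[a,b]$. Put $\Phi_{s,t}(u')=\Psi^1_{s,t}(u')-\Psi^1_{s,t}(u)$. To a stay in lane $c$ from $(s,i)$ to $(t,j)$, and to a lane change from $(t-1,i)$ to $(t,j)$, attach respectively the functions
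$$\ln\frac{K^c_{s,t}(i,j)}{\kappa^c_{s,t}(i,j)}-\Phi_{s,t}\qquad\text{and}\qquad\xi_t(i,j)-\Phi_{t-1,t}.$$
By (7) and the refinement, all of them are tame and $O(T^2\epsilon)=O(T^{-2})$ on $Q'$.

Group paths by the times and endpoints of their lane changes. Since $\Phi$ is additive,
$$\frac{K_{a,b}(i,j)}{\kappa_{a,b}(i,j)}=e^{\Phi_{a,b}}\;\mathbb E\big[e^{X}\mid\zeta_a=i,\ \zeta_b=j\big],$$
where $X$ is the sum of the at most $2N+1$ functions attached to the path.

By (4), $N$ is stochastically dominated by $4k^2(3L+E)$, with $E$ a standard exponential variable. Since $T\ge8k^4p$, the hypothesis of (T3) holds with $\rho=O(T^{-2})$. The logarithm of the expectation is therefore tame. The factor $e^{\Phi_{a,b}}$ cancels in ratios of entries, so $[a,b]$ is tame on $Q'$.

Finally, let an interval be $r$-free for some member of $Q'$. It consists of a run and at most two subintervals of blocks or of the remainder. By (R), it is a concatenation of moderately many intervals now known to be tame. One more use of (T5) gives $(\mathrm I_r)$. ∎

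### A.4 Proof of Theorem 4.2 (low rank)

**Step 1 (the filter is tame).** Take the cells of Proposition A.3. Refine so that all $\ln\nu_i$ and $\lambda_{ij}^{(0,t]}$ oscillate by at most $1/100$. We have
$$\nu_t^u(j)=\frac{\sum_i\exp(\ln\nu_i+\lambda^{(0,t]}_{ij})}{\sum_{i,j'}\exp(\ln\nu_i+\lambda^{(0,t]}_{ij'})}.$$
Under complex perturbations of the arguments by less than $0.03$, this ratio is holomorphic and bounded by $2$. By (T2) it is tame. For large $c_*$, the approximation error is at most $1/(4kn)$.

**Step 2 (count coefficients).** For each cell, state $j$ and monomial, collect the coefficients of that monomial at times $t=1,\ldots,n$ into a vector. Let $V$ be the span of these vectors. Its dimension is moderate, hence at most $L^{D^C}$. Every forecast with parameter in $U$ is within $1/(4n)$ of $V$. Passing from $U$ to $\Theta$ costs another $1/(4n)$. ∎

### A.5 Proof of Theorem 4.3 (effective sample size)

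Keep $\Theta$ fixed, and define
$$s_t(\phi_1,\ldots,\phi_t)=\sup_{e\in\mathcal G-\mathcal G}\frac{e_t^2}{1+\sum_{q\le t}e_q^2}\le1.$$

**Step 1 (sum over dates).** Work on the event of Theorem 4.2. Take a matrix whose columns are an orthonormal basis of $V$, and call its rows $b_t^\top$. Put $\Sigma_t=\mathrm{Id}/(4n)+\sum_{q\le t}b_qb_q^\top$.

Each $e\in\mathcal G-\mathcal G$ is within $1/n$ of some $(b_t\cdot a)_t$ with $\|a\|_2^2\le4n$. Hence $a^\top\Sigma_ta\le2(1+\sum_{q\le t}e_q^2)$. By Cauchy–Schwarz,
$$s_t\le4\,b_t^\top\Sigma_t^{-1}b_t+2/n^2.$$
Moreover $b_t^\top\Sigma_t^{-1}b_t=1-\det\Sigma_{t-1}/\det\Sigma_t\le\ln(\det\Sigma_t/\det\Sigma_{t-1})$. So
$$\sum_ts_t\le4\dim V\,\ln(1+4n)+1.$$
The exceptional event adds at most one in expectation. Thus $\mathbb E_z\sum_ts_t\le L^{D^C}$ for each initial state $z$.

**Step 2 (pass to the last date).** Every $\nu_q^\theta$ has entries at least $\tau$, so $(\nu_q^\theta,M,\eta)\in\Theta$. A forecast restricted to a final window is therefore a forecast started at that window. Dropping earlier terms from the denominator gives
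$$1/n_{\mathrm{eff}}\le s_t(\phi_{n-t+1},\ldots,\phi_n)\qquad(1\le t\le n).$$
Conditioning on $Z_{n-t+1}$ yields $\mathbb E[1/n_{\mathrm{eff}}]\le\sum_z\mathbb E_zs_t$. Average over $t$ and use Step 1. ∎

### A.6 Proof of Theorem 4.4 (main bound)

Steps 1–4 concern an exact model, with filter $\nu_t^*$.

**Step 1 (least squares).** Let $g^*\in\mathcal G$ be the sequence in Lemma 4.1, and let $e=\widehat g-g^*$. Optimality of $\widehat g$ gives
$$\sum_{t\le n-H}e_t^2\le2\sum_{t\le n-H}e_t(\bar\ell_t-g_t^*).\tag{12}$$
Using $U$ and a grid for $v$, we can approximate $e$ within $1/n$ by a member $e'$ of a fixed family of adapted sequences. This family has log-size $O(DL)$. The replacement changes both sides of (12) by $O(1)$.

Write
$$\bar\ell_t-g_t^*=\frac1H\sum_{h=1}^H\varepsilon_{t+h}(f)+\chi_t\cdot R(f),$$
where
$$\varepsilon_s(f)=\ell_f(W_s)-\nu^*_{s-1}\cdot R(f),\qquad \chi_t=\frac1H\sum_{h=0}^{H-1}(\nu^*_{t+h}-\nu_t^*M^h).$$
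In Steps 2 and 3, set $e'_t=0$ outside $1\le t\le n-H$.

**Step 2 (the term that depends on $d$).** The first part contributes $\sum_s\bar e_s\varepsilon_s(f)$, where $\bar e_s=H^{-1}\sum_{h=1}^He'_{s-h}$. These weights are predictable and bounded by one, and $\sum\bar e_s^2\le\sum(e'_t)^2$.

By (F2), choose a cover of $\mathcal F$ of radius $1/(kn)$ under $k^{-1}\sum_jP_j$, with log-size $O(dL)$. Each $f$ disagrees with its representative on mass at most $1/n$ in every regime.

The sample can be generated by selecting from $k$ i.i.d. arrays of length $n$, one for each regime. By (F2), with probability $1-\delta/6$, every $f$ disagrees with its representative on $O(kdL)$ sample points. Now apply (F1) and a union bound over representatives, $e'$ and $H$. With probability $1-\delta/3$ in total, the first part is always at most
$$\tfrac18\sum(e'_t)^2+O((kd+D)L).$$

**Step 3 (the term that depends on $H$).** The second part is linear in $R(f)$, so it suffices to bound it at the vertices $R\in\{0,1\}^k$. The variable $\chi_t\cdot R$ is determined by $W_{1:t+H}$. Given $W_{1:t}$, it is centered and lies in an interval of length one.

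Apply (F1) on each residue class modulo $H$, with a union bound over classes, vertices, $e'$ and $H$. With probability $1-\delta/6$, the second part is always at most
$$\tfrac18\sum(e'_t)^2+O(HDL).$$

**Step 4 (from the past to today).** Substitution in (12) gives $\sum_{t\le n-H}e_t^2=O(L(kd+DH))$. The last $H$ terms add at most $H$. By Definition 3.6, with probability $1-\delta/2$,
$$e_n^2\le\frac{CL(kd+DH)}{n_{\mathrm{eff}}}\qquad\text{for all }f\text{ and }H.$$

**Step 5 (general models).** Replace $P_j$ by $\widetilde P_j$. Replace the initial law and each transition row $\pi$ by $(1-k\tau)\pi+\tau\mathbf 1$. The new model is exact. By coupling, the two laws of $W_{1:2n}$ are within total variation $3kn\tau$.

Under the true model, the expected total variation between the two conditional laws of $W_{n+1:2n}$ given $W_{1:n}$ is then at most $6kn\tau$. By Markov's inequality it exceeds $1/n$ with probability at most $0.3\delta$. Otherwise all deployment risks in the two models differ by at most $1/n$, which is absorbed into the radius because $n_{\mathrm{eff}}\le n+1$. The total failure probability is at most $\delta/2+3kn\tau+0.3\delta\le\delta$.

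The bound on $\mathbb E[\operatorname{rad}_H]$ follows from Theorem 4.3 and Jensen's inequality. ∎

### A.7 Proof of Theorem 4.6 (optimal rate)

**Step 1 (dependence on $d$).** Take identical regimes, so that the data are i.i.d. Choose a predictor whose upper endpoint is within $\sqrt{d/n}/200$ of the smallest. On the coverage event, its excess risk is at most the width plus $\sqrt{d/n}/200$. By (F4), under some model the width is at least $\sqrt{d/n}/200$ with probability at least $1/200$.

**Step 2 (dependence on $H$).** Fix $f$ and a single input. Choose the labels so that the loss is $0$ in one regime and $1$ in the other. Let the stationary chain switch with probability $q$. According to the current regime, the deployment risk is $\rho(q)$ or $1-\rho(q)$, where
$$\rho(q)=\frac1H\sum_{h=1}^H\frac{1-(1-2q)^h}{2}.$$
We have $\rho'(q)\ge H/4$ for $q\le1/(4H)$.

Compare $q=1/(8H)$ with $q'=(1+\sqrt{H/n})\,q$. On every sample the two risks differ by at least $\sqrt{H/n}/32$. The Kullback–Leibler divergence of the second sample law from the first is at most $n(q'-q)^2/(q(1-q))\le1/7$. So their total variation is below $0.27$. Under the first model, the interval contains both risks with probability at least $1-2\delta-0.27>1/2$.

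Taking the larger of the two lower bounds proves the theorem. ∎

### A.8 Proof of Theorem 4.7 (exponential cost)

**Step 1 (a hidden trigger).** Put $q=\lceil\log_2n\rceil+2$, so that $q\le n$ and $4n\le2^q<8n$. Let $(x_t)_{t\in\mathbb Z}$ be independent fair bits. For a word $v\in\{0,1\}^q$, model $v$ sets $y_t=1$ exactly when an occurrence of $v$ ends at time $t-1$.

As hidden state, take $y_t$ together with the length of the longest prefix of $v$ that ends at time $t$. This is a stationary Markov chain, and it determines $(x_t,y_t)$. It has at most $q+1$ states with $y_t=0$ and two with $y_t=1$. So it has at most $q+3\le k$ states.

**Step 2 (every history could be a trigger).** Let $G$ be the event that the interval computed from the data $(x_t,0)_{t=1}^n$ excludes $1$. Let $E_v$ be the event that $v$ ends at time $n$ and at none of the times $0,\ldots,n-1$.

On $E_v$, model $v$ produces exactly these data and has deployment risk $1$. Validity under that model gives $\mathbb P(G\cap E_v)\le\delta$.

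Two windows of length $q$ at different positions agree with probability $2^{-q}$, even when they overlap. Therefore $\mathbb P(\bigcup_vE_v)\ge1-n2^{-q}\ge3/4$, and
$$\mathbb P(G)\le2^q\delta+1/4\le1/2.\qquad∎$$

### A.9 Proof of Proposition 4.8 (unrestricted regimes)

**Step 1 (an unknown code for the regime).** Divide $[0,1]$ into $2N$ equal cells, and color half of them $0$ and half $1$, uniformly at random. Let the stationary chain $Z_t\in\{0,1\}$ switch with probability $1/4$. Given $Z_t$, draw $x_t$ uniformly from the cells of that color, and independently draw $y_t\sim\mathrm{Bernoulli}((1+Z_t)/3)$.

For each fixed coloring, $x_n$ determines $Z_n$. The deployment risk is $5/12$ if $Z_n=0$ and $7/12$ if $Z_n=1$.

**Step 2 (the learner cannot read the code).** Average over colorings and let $N\to\infty$. The joint law converges in total variation to one in which $x_{1:n}$ is independent of $(Z_{1:n},y_{1:n})$. In that limit the posterior odds of $Z_n$ lie in $[1/6,6]$, since the transition contributes a factor of at most $3$ and $y_n$ a factor of at most $2$.

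An interval that omits one of the two risks therefore fails with conditional probability at least $1/7$. So in the limit it omits one with probability at most $7\delta$. For large $N$ and some coloring, it contains both with probability at least $1-8\delta$. ∎
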